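# A Short Stability Proof for Online Clustering of Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Vidal's stability theorem for online hyperplane clustering, with the corrections that its statement requires. Each geodesic update is exactly a normalized linear update with a gain between $1/2$ and $1$. For static hyperplanes and noiseless, persistently exciting data, one application of the Cauchy–Schwarz inequality then gives exponential convergence of the polynomial coefficients, up to sign, from every initial estimate not orthogonal to the true one. The rate is explicit. The normals converge exponentially, up to sign, along trajectories whose angles to the other hyperplanes stay bounded away from zero. The original statement omits these qualifications, and we show by example that it is false without them. For moving hyperplanes we obtain the boundedness asserted originally, and also a tracking bound when the motion is slow enough and the initial estimate is not orthogonal to the true one.

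## 1 Introduction

Online hyperplane clustering is the task of estimating $n$ hyperplanes in $\mathbb{R}^D$ from a stream of unlabeled points in their union. Vidal [1] encodes the union by the unit coefficient vector $c$ of a polynomial, updates an estimate $\hat c$ by gradient descent on the sphere, and differentiates the estimated polynomial to find the normals. Theorem 1 of [1] asserts that, under persistence of excitation, the errors in the coefficients and normals are bounded, and that they decay exponentially if the hyperplanes are static.

The proof in [1] is a sketch. It obtains convergence of the coefficients from a theorem on linear regression [2, Theorem 2.8] through unspecified modifications, and it refers to [3] for a bound needed for the normals. Geodesic descent has since been analyzed for a fixed matrix [4], for independent random samples [5], and for updates that each use a full-rank window of data [6]. Here the data are deterministic, and a single update may see only one point. We know of no complete earlier proof in this setting.

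The linear theorem does not transfer unchanged, because it gives convergence from every initial estimate. On the sphere, an estimate orthogonal to $c$ stays orthogonal forever. In addition, coefficients and normals can be recovered only up to sign, and the estimated normal can be wrong along a trajectory that approaches an intersection of hyperplanes too quickly. The convergence claims of [1] are therefore false if read literally (Section 5).

In this paper, we prove the theorem with these three points corrected. We keep the algorithm and the excitation condition of [1], and allow every gain $\mu>0$. The proof uses two lemmas of a few lines each and no outside result. It shows that, for static hyperplanes, the radial projection of $\hat c$ onto the tangent plane at $c$ obeys an exactly linear recursion. There is no linearization error to control, no separate local phase, and no observability theory.

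Both lemmas have predecessors. Lemma 1 is a discrete matrix version of a classical energy argument in adaptive control; see the proof of Narendra and Annaswamy presented in [7, Section 3.1]. Lemma 2 trades a geodesic step for a normalized linear step of another size, as in Balzano's equivalence between GROUSE and Oja's algorithm [8]. A similar relation is known for power iteration; see [9, Fact A.3], where it is attributed to Xu and Li. What we add is that the normalization in [1] keeps the resulting gain in $[1/2,1]$ on the whole sphere, so the linear argument applies directly.

## 2 Recursive estimation of a single vector

This section treats a linear recursion and then reduces the recursion on the sphere to it. We use Euclidean norms for vectors and operator norms for matrices, and write $\operatorname{dir}(y)=y/\|y\|$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

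**Estimation in a linear space.** If the error loses little energy during a window, it hardly moves. Persistent excitation then forces it to be small.

**Lemma 1** *Let $B(t)$ be symmetric operators on a nonzero Euclidean space. Suppose that $0\preceq B(t)\preceq I$ and $\sum_{t=m}^{m+L-1}B(t)\succeq\gamma I$ for all $m$, where $\gamma>0$. If $e(t+1)=(I-B(t))e(t)$ for $t\ge m$, then $\|e(t)\|$ is nonincreasing and*

$$\|e(m+L)\|^2\le(1-\gamma/L^2)\,\|e(m)\|^2 .$$

*Proof.* Put $r(t)=\|B(t)^{1/2}e(t)\|$. Since $B(t)^2\preceq B(t)$,

$$\|e(t+1)-e(t)\|\le r(t),\qquad \|e(t+1)\|^2\le\|e(t)\|^2-r(t)^2 .$$

Let $s$ and $t$ range over $m,\dots,m+L-1$. The first inequality gives

$$\|B(t)^{1/2}e(m)\|\le r(t)+\|e(t)-e(m)\|\le\sum_s r(s).$$

Square this, sum over $t$, and use Cauchy–Schwarz and the second inequality:

$$\gamma\|e(m)\|^2\le L^2\sum_s r(s)^2\le L^2\big(\|e(m)\|^2-\|e(m+L)\|^2\big).\qquad\blacksquare$$

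**Estimation on the sphere.** For a symmetric matrix $A$ and a unit vector $u$, the geodesic gradient step is

$$G_A(u)=u\cos\theta+v\,\frac{\sin\theta}{\theta},\qquad v=-(I-uu^\top)Au,\qquad\theta=\|v\|. \tag{1}$$

This is a unit vector because $v\perp u$. At $\theta=0$ we read both $\sin\theta/\theta$ and $\theta\cot\theta$ as $1$.

**Lemma 2** *If $0\preceq A\preceq I$, then $G_A(u)=\operatorname{dir}\big((I-A/h)u\big)$ for some $h\in[1,2]$.*

*Proof.* Put $q=u^\top Au$. Then $v=qu-Au$ and $\theta^2\le\|Au\|^2\le q\le1$. Substituting in (1),

$$G_A(u)=\frac{\sin\theta}{\theta}\,(hu-Au),\qquad h=q+\theta\cot\theta .$$

On $[0,1]$ we have $\sin\theta/\theta>0$ and $1-\theta^2\le\cos\theta\le\theta\cot\theta\le1$. Hence $1\le h\le2$. ∎

## 3 Recursive estimation of a known number of hyperplanes

We now recall the identifier of [1] and deduce its stability from the two lemmas.

**The polynomial model.** Let $D\ge2$. At each time $t\ge1$, the points $x_1(t),\dots,x_N(t)\in\mathbb{R}^D$ lie in the union of the hyperplanes $S_j(t)=b_j(t)^\perp$, where $\|b_j(t)\|=1$ and $j=1,\dots,n$. Let $\nu_n(x)\in\mathbb{R}^M$ list the $M=\binom{n+D-1}{n}$ monomials of degree $n$, and let $J(x)$ be its Jacobian. Define $c(t)$ by

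$$p(x,t)=c(t)^\top\nu_n(x)=\alpha(t)\prod_{j=1}^n b_j(t)^\top x,$$

where the scalar $\alpha(t)$ makes $\|c(t)\|=1$. Since $p$ vanishes on the data, the matrix

$$R(t)=\sum_{i=1}^N\nu_n(x_i(t))\,\nu_n(x_i(t))^\top$$

satisfies $R(t)c(t)=0$. The hyperplanes are *static* if the $b_j$ and $c$ do not depend on $t$.

**Estimation of the coefficients.** Fix $\mu>0$ and a unit vector $\hat c(1)$. In our notation, equations (11)–(12) of [1] read

$$\hat c(t+1)=G_{A(t)}(\hat c(t)),\qquad A(t)=\frac{\mu R(t)}{N+\mu\operatorname{tr}R(t)}. \tag{2}$$

**Estimation of the normals.** Equation (13) of [1] assigns to a point $x$ the normal

$$\hat b(x,t)=\operatorname{dir}\big(J(x)^\top\hat c(t)\big). \tag{3}$$

If $J(x)^\top\hat c(t)=0$, any unit vector may be used. For a nonzero $x\in S_j$, the product rule gives, with time suppressed,

$$J(\operatorname{dir}x)^\top c=\pm\,\delta(x)\,b_j,\qquad \delta(x)=|\alpha|\prod_{\ell\ne j}\frac{|b_\ell^\top x|}{\|x\|}. \tag{4}$$

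Thus $\delta(x)$ is proportional to the product of the sines of the angles between $x$ and the other hyperplanes.

**Stability of the estimates.** Let $P_c\in\mathbb{R}^{(M-1)\times M}$ be a matrix, depending only on $c$, whose rows form an orthonormal basis of $c^\perp$. In [1], a sequence is called *$L_2$-stable* if the supremum of its squared norm is finite, and we keep that definition. Square summability is treated in Section 4. Our window length $L$ is $S+1$ in the notation of [1].

**Theorem 1** *Consider the identifier (2)–(3). Suppose there are $\rho_1,\rho_2>0$ and $L\in\mathbb{N}$ such that, for all $m\ge1$,*

$$\rho_1I\preceq\sum_{t=m}^{m+L-1}P_{c(t)}R(t)P_{c(t)}^\top\preceq\rho_2I. \tag{5}$$

*(a) The sequence $c(t)-\hat c(t)$ is $L_2$-stable. So is $b_j(t)-\hat b(x(t),t)$ for every trajectory $x(t)\in S_j(t)$.*

*Suppose also that the hyperplanes are static and $c^\top\hat c(1)\ne0$. Choose the sign of $c$ so that its angle $\varphi$ with $\hat c(1)$ is less than $\pi/2$, and set*

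$$\gamma=\frac{\mu\rho_1}{2(N+\mu M\rho_2)},\qquad\lambda=\sqrt{1-\gamma/L^2}<1,\qquad\varepsilon(t)=\lambda^{\lfloor(t-1)/L\rfloor}\tan\varphi .$$

*(b) For all $t$, we have $\|c-\hat c(t)\|\le2\varepsilon(t)$.*

*(c) For all $t$ and every nonzero $x\in S_j$ on no other hyperplane, we have, with the sign in (4),*

$$\|\pm b_j-\hat b(x,t)\|\le\frac{2n\,\varepsilon(t)}{\delta(x)} .$$

*In particular, this error tends to zero exponentially along any trajectory in $S_j$ for which $\delta(x(t))$ is eventually bounded away from zero.*

*Proof.* Part (a) holds because a difference of unit vectors has norm at most $2$.

Since $0\preceq A(t)\preceq I$, Lemma 2 gives numbers $h(t)\in[1,2]$ such that $B(t)=A(t)/h(t)$ satisfies

$$\hat c(t+1)=\operatorname{dir}\big((I-B(t))\hat c(t)\big),\qquad0\preceq B(t)\preceq I,\qquad B(t)c(t)=0. \tag{6}$$

From $R(t)c(t)=0$ and (5) we get $\operatorname{tr}R(t)=\operatorname{tr}\big(P_{c(t)}R(t)P_{c(t)}^\top\big)\le M\rho_2$. Therefore $B(t)\succeq(\gamma/\rho_1)R(t)$, and

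$$\sum_{t=m}^{m+L-1}P_{c(t)}B(t)P_{c(t)}^\top\succeq\gamma I. \tag{7}$$

The matrices $B(t)$ depend on the initial estimate, but these bounds do not.

In the static case, write $\hat c(1)=\operatorname{dir}(c+e(1))$ with $e(1)\perp c$ and $\|e(1)\|=\tan\varphi$. Each $I-B(t)$ fixes $c$ and, being symmetric, preserves $c^\perp$. So (6) gives

$$\hat c(t)=\operatorname{dir}(c+e(t)),\qquad e(t+1)=(I-B(t))e(t)\in c^\perp .$$

By (7), Lemma 1 applies on $c^\perp$ and yields $\|e(t)\|\le\varepsilon(t)$.

For nonzero $y$ and $z$, both $\operatorname{dir}y$ and $\operatorname{dir}z$ lie within $\|y-z\|/\|z\|$ of $y/\|z\|$. Hence

$$\|\operatorname{dir}y-\operatorname{dir}z\|\le2\|y-z\|/\|z\|. \tag{8}$$

This also holds for $y=0$, with any unit vector as $\operatorname{dir}y$. Taking $z=c$ and $y=c+e(t)$ proves (b).

For (c), we may assume $\|x\|=1$ by homogeneity. Then $\|J(x)\|\le n$, because $\nu_n(x)$ is a subvector of $x^{\otimes n}$, whose derivative in a unit direction is a sum of $n$ unit tensors. Apply (8) to $z=J(x)^\top c=\pm\delta(x)b_j$ and $y=z+J(x)^\top e(t)$. ∎

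The sketch in [1] asserts that $\|J(x(t))^\top c\|$ is eventually bounded away from zero, and uses this together with boundedness of the data. These two properties bound $\delta(x(t))$ away from zero, so part (c) covers every trajectory to which that argument applies. It also gives exponential convergence whenever $1/\delta(x(t))$ grows subexponentially.

## 4 Recursive estimation of intermittent and moving hyperplanes

This section contains two supplements, neither of which is needed for Theorem 1.

**Hyperplanes that appear and disappear.** As long as (5) holds, the proof allows points to switch hyperplanes and the number of occupied hyperplanes to vary. In the static case, (5) itself supplies points that are well separated from the intersections. Every normal is therefore recovered with no further assumption on the data.

**Corollary 1** *Under the hypotheses of Theorem 1(b), there is a $\delta_0>0$ such that, for each $j$, every window of length $L$ contains a sample $x_i(t)\in S_j$ with $\delta(x_i(t))\ge\delta_0$. The normal estimated at that sample is within $2n\varepsilon(t)/\delta_0$ of $\pm b_j$.*

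*Proof.* Take a unit vector $a\perp b_j$ and let $f(x)=\alpha\,(a^\top x)\prod_{\ell\ne j}b_\ell^\top x=g^\top\nu_n(x)$. Since $f$ is not a multiple of $p$, we have $P_cg\ne0$. The embedded samples lie in $c^\perp$, so by (5) every window contains a sample $x$ with $f(x)^2\ge\rho_1\|P_cg\|^2/(NL)$. This sample lies on no $S_\ell$ with $\ell\ne j$. Hence it lies on $S_j$, and $|f(x)|\le\|x\|^n\delta(x)$. Finally, the samples are bounded, because the $2n$-th power of each coordinate is at most $\operatorname{tr}R(t)\le M\rho_2$. ∎

**Slowly moving hyperplanes.** Boundedness alone says nothing about accuracy, but the same lemmas give a tracking bound. Let $Q(t)$ be the orthogonal matrix with first row $c(t)^\top$ and remaining rows $P_{c(t)}$. We measure the motion by $d(t)=\|Q(t+1)-Q(t)\|$, which includes the motion of the bases used in (5).

**Proposition 1** *Assume (5), and let the angle $\varphi$ between $c(1)$ and $\hat c(1)$ be less than $\pi/2$. Take $\lambda$ as in Theorem 1, put $T=1+\tan\varphi$ and $K=2(1+T)^2$, and suppose $d(t)\le(1-\lambda)T/(KL)$ for all $t$. Then the angle between $c(t)$ and $\hat c(t)$ stays below $\pi/2$, and its tangent $\tau(t)$ satisfies*

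$$\limsup_{t\to\infty}\tau(t)\le\frac{2KL}{1-\lambda}\limsup_{t\to\infty}d(t).$$

*If $d$ is square summable, so is $\tau$. The bounds in Theorem 1(b) and (c) hold for the hyperplanes at time $t$, with $\tau(t)$ in place of $\varepsilon(t)$.*

*Proof.* By (6), up to a positive factor, the vector $Q(t)\hat c(t)$ is updated by the matrix

$$Q(t+1)Q(t)^\top\operatorname{diag}\big(1,\;I-P_{c(t)}B(t)P_{c(t)}^\top\big).$$

All factors have norm at most $1$, and $\|Q(t+1)Q(t)^\top-I\|=d(t)$. The product of $k\le L$ updates starting at time $m$ is therefore within $\Delta(m)=\sum_{t=m}^{m+L-1}d(t)$ of the product $\operatorname{diag}(1,\Phi_k)$ of their block diagonal factors. By (7) and Lemma 1, $\|\Phi_k\|\le1$ and $\|\Phi_L\|\le\lambda$.

Suppose $Q(m)\hat c(m)=\operatorname{dir}(1,e)$ with $\|e\|=\tau(m)\le T$, as holds for $m=1$. The image of $(1,e)$ is within $\zeta=(1+T)\Delta(m)\le1/2$ of $(1,\Phi_ke)$. Its first coordinate is thus positive, and

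$$\tau(m+k)\le\frac{\|\Phi_k\|\tau(m)+\zeta}{1-\zeta}\le\|\Phi_k\|\tau(m)+K\Delta(m).$$

In particular, $\tau(m+L)\le\lambda\tau(m)+K\Delta(m)\le T$, so the argument repeats for $m=1,1+L,1+2L,\dots$. Along these times, $\tau$ is bounded by a geometric term plus the convolution of $K\Delta$ with $(1,\lambda,\lambda^2,\dots)$. Between them, $\tau(m+k)\le\tau(m)+K\Delta(m)$. This gives the bound on the upper limit and, by Young's convolution inequality, square summability. The last claim follows from (8) as in Theorem 1. ∎

## 5 Examples

We show that the convergence claims fail if any of the three qualifications is omitted. Take $D=3$, $n=2$, $b_1=(1,0,0)$ and $b_2=(0,1,0)$, so that $p(x)=x_1x_2$. Here subscripts on $x$ denote coordinates. Use the $N=8$ trajectories

$$(1,0,0),\quad(0,1,0),\quad(\pm2,0,1),\quad(0,\pm1,1),\quad(0,\pm4^{-t},1).$$

Each lies on exactly one of the two planes. The data are bounded and the embeddings of the first six points span $c^\perp$, so (5) holds for every $L$, with strict inequalities for suitable $\rho_1,\rho_2$. The gain $\mu>0$ is arbitrary.

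**Signs.** Both $c$ and $-c$ are fixed points of (2). Even when $\hat c=c$, the points $(0,1,1)$ and $(0,-1,1)$ of $S_1$ receive the opposite normals $b_1$ and $-b_1$.

**Orthogonal initial estimates.** If $c^\top\hat c(1)=0$, then (6) gives $c^\top\hat c(t)=0$ for all $t$. The estimate stays at distance $\sqrt2$ from both $c$ and $-c$. This holds for any static data, so Theorem 1(b) covers exactly the initial estimates that converge to $\pm c$. A uniformly random initial estimate is among them with probability one.

**Trajectories approaching an intersection.** Put $w(1)=\hat c(1)$ and $w(t+1)=(I-B(t))w(t)$, so that $\hat c(t)=\operatorname{dir}w(t)$ and $\|w(t)\|\le1$. Let $w_{k\ell}$ be the coefficient of $x_kx_\ell$, and assume only that $w_{23}(1)\ne0$.

The coordinate vectors of $x_1x_3$ and $x_2x_3$ are eigenvectors of $R(t)$, with eigenvalues $8$ and $2+2\cdot16^{-t}\le4$. The matrix $B(t)$ is $R(t)$ times a positive scalar that is at most $1/\operatorname{tr}R(t)\le1/8$. Hence $|w_{13}(t)/w_{23}(t)|$ is nonincreasing and $|w_{23}(t)|\ge2^{1-t}|w_{23}(1)|$.

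At $x(t)=(0,4^{-t},1)\in S_1$, the first two components of $J(x(t))^\top w(t)$ are

$$w_{13}(t)+O(4^{-t})\qquad\text{and}\qquad w_{23}(t)+O(4^{-t}).$$

The ratio of the first to the second is eventually bounded, so $\hat b(x(t),t)$ eventually stays a positive distance from $\pm b_1$. Thus, without a condition on $\delta(x(t))$, convergence to the true normal can fail for almost every initial estimate.

## 6 Conclusions

The identifier of [1] is a normalized linear recursion with gains in $[1/2,1]$. For static hyperplanes and persistently exciting data, this gives exponential convergence of the coefficients, up to sign, from every nonorthogonal initial estimate. The normals follow, up to sign, along trajectories that do not approach an intersection too quickly. The same representation gives tracking bounds for sufficiently slow motion.

## References

[1] R. Vidal. Online clustering of moving hyperplanes. In *Advances in Neural Information Processing Systems 19*, 2006.

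[2] B.D.O. Anderson, R.R. Bitmead, C.R. Johnson Jr., P.V. Kokotovic, R.L. Kosut, I.M.Y. Mareels, L. Praly, and B.D. Riedle. *Stability of Adaptive Systems*. MIT Press, 1986.

[3] R. Vidal and B.D.O. Anderson. Recursive identification of switched ARX hybrid models: Exponential convergence and persistence of excitation. In *IEEE Conference on Decision and Control*, pages 32–37, 2004.

[4] F. Alimisis, P. Davies, B. Vandereycken, and D. Alistarh. Distributed principal component analysis with limited communication. arXiv:2110.14391, 2021.

[5] D. Zhang and L. Balzano. Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. arXiv:1506.07405, 2015.

[6] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler. GREAT: Grassmannian recursive algorithm for tracking & online system identification. arXiv:2412.09052, 2024.

[7] B.M. Jenkins, A.M. Annaswamy, E. Lavretsky, and T.E. Gibson. Convergence properties of adaptive systems and the definition of exponential stability. arXiv:1511.03222, 2015.

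[8] L. Balzano. On the equivalence of Oja's algorithm and GROUSE. In *International Conference on Artificial Intelligence and Statistics*, PMLR 151, pages 7014–7030, 2022.

[9] Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026, 2026.
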